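# Concentration on Every Support Does Not Imply Restricted Isometry in Levels for Repeated Block Diagonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the familiar structured random matrices, embedding all sparse signals at once costs only logarithmic factors more than embedding the signals on the worst fixed support. We ask whether this is a general law for Gaussian block diagonal matrices, when signals use at most $s$ atoms from each group of a dictionary of size $n$. For independent blocks, a normalized dictionary obeys such a law: inverse polylogarithmic distortion on each fixed support implies the Restricted Isometry Property. For a repeated block, we show that the law is false. We construct redundant dictionaries, with $s=1$, on which each fixed support has distortion smaller than every negative power of $\log n$, while the whole model has distortion tending to infinity. The ratio of the two distortions is at least $\exp((\log\log n)^{2-o(1)})$ for every number of measurements. The same ratio occurs for orthonormal atoms, at small distortion. The construction uses the two-server private information retrieval scheme of Dvir and Gopi. It also shows that the projective tensor square of the cotype 2 lattice $\ell_2(\ell_1)$ has no finite cotype. The question for a repeated block and ordinary, ungrouped sparsity remains open.

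**Index Terms**

Concentration of measure, Block diagonal matrices, Restricted Isometry Property, Sparsity in levels, Noncommutative Khintchine inequality, Private information retrieval

## I. Introduction

A random measurement operator can be judged in two ways. One can fix a signal, or a subspace of signals, and ask whether a typical operator preserves its norm. Or one can fix a typical operator and ask whether it preserves every signal in a model. The first question is answered by concentration inequalities. The second is the Restricted Isometry Property (RIP), on which uniform recovery guarantees in Compressive Sensing rest. For dense Gaussian matrices, a union bound leads from the first to the second with no essential loss [2].

Park, Yap, Rozell, and Wakin [1] studied the first question for systems that acquire a signal $x=(x_1,\dots,x_J)\in\mathbb R^{NJ}$ one block at a time:

$$\Phi x=(\Phi_1x_1,\dots,\Phi_Jx_J),\qquad \Phi_j\in\mathbb R^{M\times N}. \tag{1}$$

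In their terminology, $\Phi$ is *Distinct Block Diagonal* (DBD) if the $\Phi_j$ are independent and *Repeated Block Diagonal* (RBD) if they are equal. They proved signal-dependent concentration bounds for both types, and they closed by asking how such bounds could be turned into embeddings of whole signal families.

A union bound can be wasteful for this purpose. For Toeplitz matrices, which [1] represents as RBD matrices, it gives a number of measurements quadratic in the sparsity, whereas a nearly linear number suffices [4]. That result, and the corresponding ones for block diagonal [3] and partial Fourier matrices [5], suggest a better principle:

> *If each fixed support of a sparse model is embedded with a polylogarithmic margin, then the whole model is embedded.*

A single support can be analyzed with matrix concentration inequalities, so the principle would reduce the RIP to a variance calculation. The RBD case is the decisive one. Every centered Gaussian matrix can be written as $\alpha\mapsto X(\alpha)g$, with $X$ linear and $g$ standard Gaussian. This is an RBD matrix with $M=1$, applied to the signal whose blocks are the rows of $X(\alpha)$.

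We decide the principle for *sparsity in levels* [6], [7], in which the atoms are divided into groups and a signal uses at most $s$ atoms from each. It holds for DBD matrices and fails for RBD matrices, already for $s=1$. The failure occurs on a model whose signals all have very large concentration exponents in the sense of [1], and which a DBD matrix of the same size embeds almost isometrically.

Section II gives definitions and reviews related work. Section III states the main results, and Section IV constructs the signal class behind the negative one. Section V draws consequences for Gaussian series, tensor products, and communication lower bounds. Proofs are in the appendices.

## II. Background and Related Work

Throughout, the entries of each $\Phi_j$ are i.i.d. $\mathcal N(0,1/M)$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ applied to a matrix is the operator norm.

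### A. Signal Model and Two Measures of Distortion

A *dictionary* is a matrix $D\in\mathbb R^{NJ\times LK}$ whose columns, the atoms, form $L$ groups of $K$. Its *size* is $n=\max(NJ,LK,3)$. A set $T$ of atoms is *admissible* if it contains at most $s$ atoms from each group. A coefficient vector $\alpha$ is admissible if its support is, and $D\alpha$ is then a *model signal*. Ordinary sparsity is the case $L=1$. The case $s=1$ is the model of sparse superposition codes [8].

For admissible $T$, let

$$\delta_T=\sup_{\operatorname{supp}\alpha\subset T,\ \|\alpha\|_2\le1}\left|\,\|\Phi D\alpha\|_2^2-\|D\alpha\|_2^2\,\right|,$$

and define

$$\Delta_{\rm loc}=\max_T\mathbf E\,\delta_T,\qquad \Delta=\mathbf E\max_T\delta_T. \tag{2}$$

If $D$ preserves the norms of admissible vectors, then $\Delta$ is the expected RIP constant in levels of $\Phi D$. Clearly $\Delta_{\rm loc}\le\Delta$.

### B. Concentration Inequalities

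Let $X$ be the $J\times N$ matrix with rows $x_j^T$. It is shown in [1] that, for an RBD matrix and small deviations, the concentration exponent of $\|\Phi x\|_2^2$ is governed by

$$\Lambda(x,M)=M\,\frac{(\operatorname{tr}X^TX)^2}{\|X^TX\|_F^2}.$$

We also use three standard facts.

1. If $f$ is $\lambda$-Lipschitz and $g$ is standard Gaussian, then $P(f(g)\ge\mathbf Ef(g)+t)\le e^{-t^2/2\lambda^2}$ [9].
2. If $G$ is $M\times b$ with i.i.d. $\mathcal N(0,1/M)$ entries, then [9]
$$\left(\mathbf E\|G^TG-I\|^2\right)^{1/2}\le C\left(\sqrt{b/M}+b/M\right). \tag{3}$$
3. If $W_a$ are independent, centered, symmetric $L\times L$ random matrices, then symmetrization and the noncommutative Khintchine inequality [10] give
$$\mathbf E\Big\|\sum_aW_a\Big\|\le C\sqrt{\log(2L)}\,\Big(\sum_a\mathbf E\|W_a\|^2\Big)^{1/2}. \tag{4}$$

### C. Related Work

Eftekhari, Yap, Rozell, and Wakin [3] proved the RIP for DBD and RBD matrices under ordinary sparsity in an orthobasis, with bounds depending on the coherence of the basis. They used the chaos estimates of Krahmer, Mendelson, and Rauhut [4]. Li and Adcock [7] proved the RIP in levels for subsampled isometries. Our positive result follows the established method for independent rows [5], [11], with a covering argument of the kind used by Zhang [12]. It serves as the benchmark for the negative result, which is the main contribution.

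Private information retrieval (PIR) was introduced by Chor, Goldreich, Kushilevitz, and Sudan [13]. Dvir and Gopi [14] gave a two-server scheme with subpolynomial communication, using matching vectors that come from [15], [16]. Lemma IV.1 is a version of their scheme.

The idea of turning local decoding into a failure of concentration also has precedents. Briët, Naor, and Regev [17] used three-query locally decodable codes to show that certain threefold projective tensor products of $\ell_p$ spaces have no finite cotype. Briët, Dvir, and Gopi [18] related such codes to slow uniform concentration. Khintchine-type inequalities for tensor norms are studied in [19]. To our knowledge, two-server PIR has not previously been used to obstruct the RIP, and Theorems III.2 and V.1 are new.

## III. Main Results

### A. Distinct Block Diagonal (DBD) Matrices

Write $\psi^{(j)}$ for the $j$th block of an atom $\psi$, and set

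$$\sigma^2=\frac1M\max_{j}\ \max_{T\text{ admissible}}\ \sum_{\psi\in T}\|\psi^{(j)}\|_2^2. \tag{5}$$

**Theorem III.1.** *Let $\Phi$ be a DBD matrix with $M\le N$, and let $s\ge1$. Suppose that $\|D\alpha\|_2^2\le2\|\alpha\|_2^2$ for all admissible $\alpha$. Then*

$$\frac{\sigma^2}{\pi}\le\Delta_{\rm loc}\le\Delta\le C\left(\sigma\log^{5/2}n+\sigma^2\log^5n\right).$$

*In particular, for $\delta\in(0,1)$, the condition $\Delta_{\rm loc}\le c\,\delta^2/\log^5n$ implies $\Delta\le\delta$.*

Proof: See Appendix A.

There may be exponentially many admissible supports, but for independent blocks their number does not matter.

### B. Repeated Block Diagonal (RBD) Matrices

For a repeated block, no power of the logarithm makes the last implication true.

**Theorem III.2.** *There is a sequence of redundant dictionaries with sizes $n\to\infty$, with $s=1$ and $\|D\alpha\|_2=\|\alpha\|_2$ for all admissible $\alpha$, and there are integers*

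$$b=(\log n)^{1-o(1)},\qquad d=\exp\left((\log\log n)^{2-o(1)}\right),$$

*with the following properties. Let $\Phi$ be an RBD matrix with any $M\ge1$, and put $h=\sqrt{b/M}+b/M$.*

*(a) Every nonzero model signal has $\Lambda(x,M)\ge dM$, and*

$$\Delta_{\rm loc}\le Ch\sqrt{\frac{\log n}{d}}.$$

*For each fixed admissible $T$ and each $t>0$, with probability at least $1-2e^{-dMt^2/2}$, all unit vectors $x$ in the span of $T$ satisfy $\left|\|\Phi x\|_2-1\right|\le\Delta_{\rm loc}+t$.*

*(b) The distortion of the whole model satisfies $ch\le\Delta\le Ch$.*

*(c) With probability at least $1-2e^{-cd}$, there are unit model signals $x^-$ and $x^+$ with*

$$\|\Phi x^-\|_2^2\le C\,\frac{M+\log b}{b},\qquad\|\Phi x^+\|_2^2\ge\frac{b}{2M}.$$

*(d) If $\Phi$ is instead a DBD matrix with $M\le N$, then $\Delta\le d^{-1/2+o(1)}M^{-1/2}$.*

Proof: See Section IV and Appendices B and C.

Since $\log n=d^{o(1)}$, parts (a) and (b) give, uniformly in $M$,

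$$\frac{\Delta}{\Delta_{\rm loc}}\ge d^{1/2-o(1)}=\exp\left((\log\log n)^{2-o(1)}\right). \tag{6}$$

Consider $M=1$. Each fixed support is embedded with distortion $O(d^{-1/3})$, and the failure probability is eventually below $\exp(-\log^An)$ for every $A$. Nevertheless, with probability tending to one, the squared norm of one model signal is multiplied by $(\log n)^{1-o(1)}$ or more. That of another is divided by a factor of the same size. Independent blocks remove both effects.

The separation can also be expressed in measurements. To reach distortion $d^{-1/3}$, one row per block suffices for any fixed support, and it suffices for the whole model under a DBD matrix. An RBD matrix needs $M\ge c\,b\,d^{2/3}$ for the whole model. This superpolylogarithmic loss in measurements concerns vanishing distortion. At constant distortion, part (b) shows that our example needs $M$ of order $b$.

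### C. Orthonormal Atoms

Redundancy of the dictionary is not needed for the ratio (6).

**Corollary III.1.** *There is a sequence of dictionaries with orthonormal atoms, with $s=1$ and sizes $n\to\infty$, for which RBD matrices satisfy $\Delta/\Delta_{\rm loc}\ge\exp((\log\log n)^{2-o(1)})$ for every $M\ge1$.*

Proof: See Appendix D.

In this corollary both distortions are small, and we do not claim an analogue of part (c).

## IV. An Unfavorable Signal Class

### A. Retrieval Schemes

**Definition IV.1.** *A* retrieval scheme *for $d$ bits consists of finite sets $Z$ and $\mathcal A$, permutations $\pi_1,\dots,\pi_d$ of $Z$, and functions $\varphi_a,\varphi_a':Z\times\mathcal A\to\{\pm1\}$ for $a\in[d]$, with the following property. For every $\varepsilon\in\{\pm1\}^d$ there is a labeling $\ell:Z\to\mathcal A$ such that*

$$\varphi_a\big(z,\ell(z)\big)\,\varphi'_a\big(\pi_az,\ell(\pi_az)\big)=\varepsilon_a\qquad\text{for all }a\in[d],\ z\in Z. \tag{7}$$

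*Its* cost *is $\kappa=\log(|Z||\mathcal A|)$.*

In PIR language, $\varepsilon$ is a database held by two servers. A user who wants $\varepsilon_a$ draws $z$ uniformly and sends $z$ to one server and $\pi_az$ to the other. Each server replies with the label of its query. Neither query alone reveals anything about $a$.

**Lemma IV.1** (after Dvir and Gopi [14])**.** *Let $r\ge2$ and $k=(r+1)^{\lceil3\sqrt r\rceil}$. There is a retrieval scheme for $d=2^r$ bits with $|Z|=3^k$ and $|\mathcal A|=4^{k+1}$. Its cost is $d^{o(1)}$.*

Proof: See Appendix B.

### B. From a Scheme to a Dictionary

We turn queries into groups and labels into atoms, so that a labeling selects a support. Because each query is uniformly distributed, a fixed support averages over $d$ independent parts of the repeated block. Because of (7), a support chosen after seeing the block can align with all $d$ parts at once. We run $b$ copies of the scheme together to make this alignment strong.

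Fix a scheme and an even $b\ge2$. Use the following index sets.

| Object | Index | Number |
|---|---|---|
| Signal block | $(a,z)\in[d]\times Z^b$ | $J=d\lvert Z\rvert^b$ |
| Coordinate in a block | $(a,t)\in[d]\times[b]$ | $N=db$ |
| Group | $(t,y)\in[b]\times Z^b$ | $L=b\lvert Z\rvert^b$ |
| Atom in a group | $\lambda\in\mathcal A^b$ | $K=\lvert\mathcal A\rvert^b$ |

Let $\pi_{a,t}$ be the permutation of $Z^b$ that applies $\pi_a$ to coordinate $t$. Define the signs

$$\chi_{a,t}(y,\lambda)=\varphi'_a(y_t,\lambda_t)\prod_{t'\ne t}\varphi_a(y_{t'},\lambda_{t'}).$$

The atom $\psi_{t,y,\lambda}$ has $d$ nonzero entries. For each $a\in[d]$, it takes the value

$$d^{-1/2}\chi_{a,t}(y,\lambda)\quad\text{in block }(a,\pi_{a,t}^{-1}y),\text{ at coordinate }(a,t). \tag{8}$$

The atoms are unit vectors, and atoms from different groups have disjoint supports. With $s=1$, we therefore have $\|D\alpha\|_2=\|\alpha\|_2$ for admissible $\alpha$. The size obeys

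$$b\kappa\le\log n\le b\kappa+\log(2d^2b). \tag{9}$$

**Theorem IV.1.** *For every retrieval scheme and every even $b\ge2$, the dictionary (8) with $s=1$ has properties (a), (b), and (c) of Theorem III.2. Moreover, $\sigma^2=b/(dM)$.*

Proof: See Appendix C.

To deduce Theorem III.2, use Lemma IV.1 with $b=2k^{\lceil\log r\rceil}$ and let $r\to\infty$. By (9), $\log n$ is of order $bk=b^{1+o(1)}$. Thus $\log\log n$ is of order $\sqrt r\log^2r$, while $\log d=r\log2$. This gives the stated sizes of $b$ and $d$. Part (d) follows from Theorem III.1 with $\sigma^2=b/(dM)$.

## V. Applications

### A. Gaussian Series of Bilinear Forms

The noncommutative Khintchine inequality implies that bilinear forms $B_a$ on a Euclidean space of dimension $m$ satisfy

$$\mathbf E\Big\|\sum_ag_aB_a\Big\|\le C\sqrt{\log(2m)}\,\Big(\sum_a\|B_a\|^2\Big)^{1/2}, \tag{10}$$

where the $g_a$ are independent standard Gaussians. The same bound holds for forms on $\ell_1^m$, by a union bound. It fails, with any power of the logarithm, when the two norms are nested. Given a scheme, let $E=\ell_2^Z(\ell_1^{\mathcal A})$, with $\|x\|_E^2=\sum_z(\sum_\lambda|x(z,\lambda)|)^2$.

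**Lemma V.1.** *There are bilinear forms $B_1,\dots,B_d$ on $E\times E$ such that $\|\sum_ac_aB_a\|=\sum_a|c_a|$ for all real $c_a$.*

Proof: See Appendix E.

For these forms the left side of (10) equals $d\sqrt{2/\pi}$, and $(\sum_a\|B_a\|^2)^{1/2}=\sqrt d$. With the scheme of Lemma IV.1, $\log\dim E=d^{o(1)}$.

### B. Cotype of Projective Tensor Products

A Banach space has *cotype* $q$ if there is a constant $C_q$ with

$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le C_q\Big(\mathbf E\Big\|\sum_i\epsilon_ix_i\Big\|^2\Big)^{1/2}$$

for all finite families $(x_i)$, where the $\epsilon_i$ are independent random signs. The spaces $\ell_1$, $\ell_2$, and $\ell_2(\ell_1)$ have cotype 2. So do the projective tensor squares of the first two, in the case of $\ell_2$ by a theorem of Tomczak-Jaegermann [20]. For the history of the question of when such products have finite cotype, and for earlier counterexamples with other spaces, see [17].

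**Theorem V.1.** *The space $\ell_2(\ell_1)\,\widehat\otimes_\pi\,\ell_2(\ell_1)$ does not have cotype $q$ for any $q<\infty$.*

Proof: See Appendix E.

### C. A Barrier to General RIP Theorems

Let $\gamma(n)$ be the supremum of $\Delta/\Delta_{\rm loc}$ over RBD matrices and dictionaries of size at most $n$, with $s=1$. Theorem IV.1 with $b=2$ shows that every retrieval scheme satisfies

$$\gamma\left(4d^2e^{2\kappa}\right)\ge c\sqrt{\frac{d}{\kappa+\log(2d)}}.$$

Even the weak estimate $\gamma(n)=n^{o(1)}$ would therefore force $\kappa/\log d\to\infty$ for all such schemes. We know of no superlogarithmic lower bound for them. The general two-server bound of [21] is a constant multiple of $\log d$.

## VI. Conclusion

For sparsity in levels, repeating a Gaussian block breaks the link between concentration and the RIP. With independent blocks, a polylogarithmic margin on each fixed support is enough. With a repeated block, no polylogarithmic margin is enough. An embedding theory for RBD matrices that is accurate up to logarithms must therefore use more than the exponent $\Lambda$ and the distortion of individual supports.

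We have not settled the question for ordinary sparsity. Our construction needs the limit on the number of atoms per group, because a support containing many atoms from one group need not satisfy part (a). We also do not know whether a superpolylogarithmic loss in the number of measurements can occur at constant distortion, or how fast $\gamma(n)$ grows.

## Appendix A: Proof of Theorem III.1

The rows $X_1,\dots,X_m$ of $\Phi D$ are independent centered Gaussian vectors, and $m=MJ\le n$. By (5), $\sigma^2=\max_{i,T}\mathbf E\|(X_i)_T\|_2^2$.

*Lower bound.* Choose $i,T$ attaining this maximum. Put $X=(X_i)_T$, and let $X'$ be an independent copy. Jensen's inequality and the triangle inequality give

$$\mathbf E\delta_T\ge\mathbf E\|XX^T-\mathbf EXX^T\|\ge\tfrac12\mathbf E\|XX^T-X'X'^T\|.$$

The vectors $Y=(X+X')/\sqrt2$ and $Y'=(X-X')/\sqrt2$ are independent copies of $X$. The last matrix equals $YY'^T+Y'Y^T$, whose norm is at least $\|Y\|_2\|Y'\|_2$. Since $(\mathbf E\|Y\|_2)^2\ge(2/\pi)\mathbf E\|Y\|_2^2$, we obtain $\Delta_{\rm loc}\ge\sigma^2/\pi$.

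*An auxiliary norm.* Let $q=2+\log K$ and $p=q/(q-1)$. Writing $\alpha_o$ for the coefficients in group $o$, define

$$\|\alpha\|_\circ^2=\sum_o\left(\|\alpha_o\|_2^2+\|\alpha_o\|_p^2/s\right),$$

with dual norm $\|\cdot\|_*$. Let $\mathcal M$ be the set of admissible vectors with $\|\alpha\|_2\le1$. Then $\|\alpha\|_\circ^2\le2$ on $\mathcal M$.

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [22]. Summing over groups, $\frac12\|\cdot\|_\circ^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_\circ$. Its conjugate $F=\frac12\|\cdot\|_*^2$ therefore satisfies

$$F(\theta+X)\le F(\theta)+\langle\nabla F(\theta),X\rangle+\tfrac q2\|X\|_*^2. \tag{11}$$

Let $\tau_o$ be the Euclidean norm of the $s$ largest entries of $X_o$ in magnitude. Then

$$|\langle X_o,\alpha_o\rangle|\le\tau_o\left(\|\alpha_o\|_2+\|\alpha_o\|_1/\sqrt s\right).$$

As $\|\alpha_o\|_1\le e\|\alpha_o\|_p$, Cauchy–Schwarz gives $\|X\|_*\le3\max_T\|X_T\|_2$.

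Put $B=\max_i\|X_i\|_*$. Each entry of $\Phi D$ is its standard deviation times a standard Gaussian. The largest square among these at most $n^2$ Gaussians has expectation at most $C\log n$. Hence

$$\mathbf EB^2\le C\sigma^2\log n. \tag{12}$$

*Covering numbers.* Fix the rows and let $\rho(\alpha,\alpha')=\max_i|\langle X_i,\alpha-\alpha'\rangle|$. Given $\alpha\in\mathcal M$ and $\eta>0$, start from $\theta=0$. While some $i$ has $|\langle X_i,\alpha-\nabla F(\theta)\rangle|>\eta$, add $\pm\eta X_i/(qB^2)$ to $\theta$, with the sign of that inner product.

By (11), each step increases $\langle\theta,\alpha\rangle-F(\theta)$ by at least $\eta^2/(2qB^2)$. This quantity starts at zero and never exceeds $\frac12\|\alpha\|_\circ^2\le1$. The procedure thus stops within $2qB^2/\eta^2$ steps, and then $\rho(\alpha,\nabla F(\theta))\le\eta$. Counting the possible sequences of steps, the covering numbers of $\mathcal M$ obey

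$$\log\mathcal N(\mathcal M,\rho,2\eta)\le2qB^2\eta^{-2}\log(2m+1). \tag{13}$$

*Chaining.* Let $R^2=\sup_{\alpha\in\mathcal M}\sum_i\langle X_i,\alpha\rangle^2$, so that $\mathbf ER^2\le2+\Delta$. By symmetrization,

$$\Delta\le2\,\mathbf E\sup_{\alpha\in\mathcal M}\Big|\sum_i\epsilon_i\langle X_i,\alpha\rangle^2\Big|.$$

Given the rows, this process vanishes at $0\in\mathcal M$ and has subgaussian increments with respect to $2R\rho$. Its increments are also bounded in absolute value by $2R\sqrt m\,\rho$. The $\rho$-diameter of $\mathcal M$ is at most $3B$.

Apply Dudley's inequality [9], stopped at scale $B/\sqrt m$. By (13), the conditional expectation of the supremum is at most

$$CRB+CR\int_{B/\sqrt m}^{3B}\frac{B\sqrt{q\log(2m+1)}}{\eta}\,d\eta\le CRB\log^2n.$$

Cauchy–Schwarz and (12) now give $\Delta\le C\sigma\log^{5/2}n\,\sqrt{2+\Delta}$. Solving for $\Delta$ completes the proof. ■

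## Appendix B: Proof of Lemma IV.1

*Matching vectors.* Identify $[d]$ with $\{0,1\}^r$, and let $H(a,c)$ be the Hamming distance. For $p\in\{2,3\}$, let $Q_p$ be the smallest power of $p$ exceeding $\sqrt r$. Put $f_p(a,c)=0$ if $Q_p$ divides $H(a,c)$, and $f_p(a,c)=1$ otherwise. Since $Q_2Q_3>r$,

$$f_2(a,c)=f_3(a,c)=0\iff a=c. \tag{14}$$

For $H\ge1$, we have

$$\sum_{j<Q_p}(-1)^j\binom Hj=(-1)^{Q_p-1}\binom{H-1}{Q_p-1}.$$

By Lucas's theorem, this is congruent modulo $p$ to $1$ if $Q_p\mid H$ and to $0$ otherwise. For $H=0$ the sum equals $1$.

For fixed $c$, the quantity $\binom{H(a,c)}j$ is the $j$th elementary symmetric polynomial in the bits $a_i\oplus c_i$, each of which equals $a_i$ or $1-a_i$. Thus $f_p(\cdot,c)$ is a polynomial over $\mathbb F_p$ of degree less than $Q_p\le3\sqrt r$. There are at most $k$ monomials of such degree. Hence there are $v_a,u_c\in\mathbb F_3^k$ and $w_a,t_c\in\mathbb F_2^k$ with

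$$f_3(a,c)=\langle v_a,u_c\rangle,\qquad f_2(a,c)=\langle w_a,t_c\rangle.$$

*The scheme.* Let $Z=\mathbb F_3^k$, $\pi_az=z+v_a$, and $\mathcal A=\mathbb F_4\times\mathbb F_4^k$. Let $\omega\in\mathbb F_4$ have multiplicative order 3. Given $\varepsilon_c=(-1)^{e_c}$ with $e_c\in\mathbb F_2$, define

$$\ell(z)=\sum_ce_c\,\omega^{\langle z,u_c\rangle}\,(1,t_c).$$

For $\lambda=(\lambda_0,\lambda')\in\mathcal A$, put $P_a(\lambda)=\lambda_0+\langle w_a,\lambda'\rangle$. In characteristic 2,

$$P_a(\ell(z))=\sum_{c:\,f_2(a,c)=0}e_c\,\omega^{\langle z,u_c\rangle}.$$

Replace $z$ by $z+v_a$. The term $c=a$ is unchanged, and by (14) every other term is multiplied by $\omega$. Therefore

$$P_a(\ell(z+v_a))+\omega P_a(\ell(z))=(1+\omega)\,\omega^{\langle z,u_a\rangle}e_a. \tag{15}$$

Let $\theta_a(z)=(1+\omega)^{-1}\omega^{-\langle z,u_a\rangle}$, and note that $\theta_a(z+v_a)=\theta_a(z)$. Choose an $\mathbb F_2$-linear map $\tau:\mathbb F_4\to\mathbb F_2$ with $\tau(1)=1$, and set

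$$\varphi_a(z,\lambda)=(-1)^{\tau(\omega\theta_a(z)P_a(\lambda))},\qquad\varphi_a'(z,\lambda)=(-1)^{\tau(\theta_a(z)P_a(\lambda))}.$$

Multiplying (15) by $\theta_a(z)$ and applying $\tau$ gives (7). Finally, $\kappa\le Ck=\exp(O(\sqrt r\log r))=d^{o(1)}$. ■

## Appendix C: Proof of Theorem IV.1

Write the repeated block as $G=[G_1\ \cdots\ G_d]$, where $G_a$ is the $M\times b$ matrix whose columns $G_{a,t}$ have indices $(a,t)$. The $G_a$ are independent.

Each signal block meets exactly $b$ groups, and each atom of those groups has energy $1/d$ in that block. This gives $\sigma^2=b/(dM)$.

*Part (a).* We may assume that $T$ contains exactly one atom from each group. Identify its coefficient space with $\mathbb R^L$. By (8), the block $(a,z)$ of $D_T\alpha$ is supported on the coordinates $\{a\}\times[b]$. For fixed $a$, these $b|Z|^b=L$ entries form the vector $d^{-1/2}U_a\alpha$, where $U_a$ is a signed permutation matrix depending on $T$. It follows that

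$$(\Phi D_T)^T\Phi D_T-I=\frac1d\sum_{a=1}^dU_a^T\left[I\otimes(G_a^TG_a-I)\right]U_a. \tag{16}$$

For fixed $T$, the summands are independent and centered, with norms $\|G_a^TG_a-I\|$. Inequalities (3) and (4) give the bound on $\Delta_{\rm loc}$.

For a unit model signal, $X^TX$ is block diagonal with $d$ blocks, each of trace $1/d$. Hence $\|X\|^2\le1/d$ and $\Lambda\ge dM$.

It also follows that $\|\Phi x\|_2=\|GX^T\|_F$ is a $(dM)^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\sqrt M\,G$. The same is true of its maximum and minimum over the unit sphere of the span of $T$. Both have expectation within $\Delta_{\rm loc}$ of 1, and Gaussian concentration gives the tail bound.

*Aligned signals.* Fix any $\varepsilon\in\{\pm1\}^{d\times b}$, with rows $\varepsilon_a\in\{\pm1\}^b$. For each $t$, let $\ell_t$ be a labeling satisfying (7) for the database $(\varepsilon_{a,t})_{a\in[d]}$. Put $\lambda(y)=(\ell_1(y_1),\dots,\ell_b(y_b))$ and

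$$x^\varepsilon=L^{-1/2}\sum_{t,y}\psi_{t,y,\lambda(y)}.$$

This is a unit model signal. Its entry in block $(a,z)$ at coordinate $(a,t)$ is $(Ld)^{-1/2}$ times

$$\varphi_a'\big(\pi_az_t,\ell_t(\pi_az_t)\big)\prod_{t'\ne t}\varphi_a\big(z_{t'},\ell_{t'}(z_{t'})\big)=\varepsilon_{a,t}\prod_{t'=1}^b\varphi_a\big(z_{t'},\ell_{t'}(z_{t'})\big),$$

where we used (7). The last product does not depend on $t$. So the nonzero part of every block $(a,z)$ equals $\pm(Ld)^{-1/2}\varepsilon_a$, and

$$\|\Phi x^\varepsilon\|_2^2=\frac1{db}\sum_{a=1}^d\|G_a\varepsilon_a\|_2^2. \tag{17}$$

This identity holds for all $\varepsilon$ and all $G$. We may therefore choose each $\varepsilon_a$ as a function of $G_a$.

*Part (b).* By (16), $\max_T\delta_T\le d^{-1}\sum_a\|G_a^TG_a-I\|$. The upper bound follows from (3).

For the lower bound, write the first row of $G$ as $(g_{a,t}/\sqrt M)$ and take $\varepsilon_{a,t}=\operatorname{sign}g_{a,t}$. Then (17) gives

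$$\|\Phi x^\varepsilon\|_2^2\ge\frac bM\Big(\frac1{db}\sum_{a,t}|g_{a,t}|\Big)^2. \tag{18}$$

Hence $\Delta\ge2b/(\pi M)-1$.

For a second lower bound, let

$$y_a=\sum_{t\le b/2}G_{a,t},\qquad y_a'=\sum_{t>b/2}\operatorname{sign}\langle G_{a,t},y_a\rangle\,G_{a,t}.$$

Both $y_a+y_a'$ and $y_a-y_a'$ have the form $G_a\varepsilon_a$. Since $\mathbf E\|y_a\|_2\ge\sqrt{b/\pi}$,

$$\mathbf E\left[\|y_a+y_a'\|_2^2-\|y_a-y_a'\|_2^2\right]=4\sum_{t>b/2}\mathbf E|\langle G_{a,t},y_a\rangle|\ge\frac{2\sqrt2}{\pi}\,b\sqrt{\frac bM}.$$

The values of (17) for these two sign choices differ by at most $2\max_T\delta_T$. Thus $\Delta\ge(\sqrt2/\pi)\sqrt{b/M}$. Together, the two bounds give $\Delta\ge ch$.

*Part (c).* The average in (18) has mean $\sqrt{2/\pi}>1/\sqrt2$ and is $(db)^{-1/2}$-Lipschitz. This gives $x^+$ with probability at least $1-e^{-cdb}$.

To find $x^-$, take a vertex $\xi$ of the polytope $\{\xi\in[-1,1]^b:G_a\xi=0\}$. At most $M$ of its coordinates lie in $(-1,1)$. Round these independently to $\pm1$, preserving their means. The expected value of $\|G_a\varepsilon_a\|_2^2$ under this rounding is at most

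$$V_a:=M\max_t\|G_{a,t}\|_2^2,$$

so some $\varepsilon_a$ achieves this bound.

Each $V_a$ is the maximum of $b$ chi-squared variables with $M$ degrees of freedom, so $\mathbf EV_a\le C(M+\log b)$. The quantity $(d^{-1}\sum_aV_a)^{1/2}$ is a $d^{-1/2}$-Lipschitz function of $\sqrt M\,G$. With probability at least $1-e^{-d/2}$, it exceeds its mean by at most 1. Substitution in (17) gives $x^-$. ■

## Appendix D: Proof of Corollary III.1

Start with a dictionary $D$ from Theorem III.2. Different groups have disjoint supports, so $\|D^TD\|\le K$.

Let $m=dK^2$. Append $m$ coordinates to every block, with basis vectors $e_1',\dots,e_m'$, and add new blocks indexed by $(j,i)\in[LK]\times[m]$. Extend $D$ by zeros. For $\beta\in\mathbb R^{LK}$, let $R\beta$ vanish on the old blocks and equal $\beta_je_i'/\sqrt m$ on block $(j,i)$. Then $R$ is an isometry. For an RBD matrix on the enlarged space,

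$$\|\Phi R\beta\|_2^2=\zeta\|\beta\|_2^2\quad\text{for all }\beta,$$

where $mM\zeta$ is chi-squared with $mM$ degrees of freedom.

Define

$$D'=K^{-1/2}D+R\left(I-K^{-1}D^TD\right)^{1/2}.$$

The two terms occupy different blocks. Hence $D'^TD'=I$, and

$$\|\Phi D'\alpha\|_2^2-\|\alpha\|_2^2=\frac{\|\Phi D\alpha\|_2^2-\|D\alpha\|_2^2}{K}+(\zeta-1)\left(\|\alpha\|_2^2-\frac{\|D\alpha\|_2^2}{K}\right).$$

Since $\mathbf E|\zeta-1|\le K^{-1}\sqrt{2/(dM)}$, for large $d$ the distortions of $D'$ satisfy

$$\Delta\ge\frac{ch}{K},\qquad\Delta_{\rm loc}\le\frac{Ch}{K}\sqrt{\frac{\log n}{d}}.$$

The size of $D'$ lies between $n$ and $n^C$, so (6) holds for $D'$ as well. ■

## Appendix E: Proofs of Lemma V.1 and Theorem V.1

*Proof of Lemma V.1:* Define

$$B_a(x,x')=\sum_{z\in Z}\Big(\sum_\lambda\varphi_a(z,\lambda)x(z,\lambda)\Big)\Big(\sum_\lambda\varphi_a'(\pi_az,\lambda)x'(\pi_az,\lambda)\Big).$$

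Because $\pi_a$ is a permutation, Cauchy–Schwarz gives $\|B_a\|\le1$.

Given $\varepsilon$ and its labeling $\ell$, let $x(z,\lambda)=|Z|^{-1/2}$ if $\lambda=\ell(z)$, and $x(z,\lambda)=0$ otherwise. Then $\|x\|_E=1$, and (7) gives $B_a(x,x)=\varepsilon_a$ for every $a$. Taking $\varepsilon_a$ to be the sign of $c_a$ proves the lemma. ■

*Proof of Theorem V.1:* We use Pisier's logarithmic bound on the $K$-convexity constant, together with the duality between type and cotype [23]. These give the following statement. If a finite-dimensional space $Y$ has cotype $q\ge2$ with constant $C_q$, and $1/q+1/q'=1$, then all $f_a\in Y^*$ satisfy

$$\Big(\mathbf E\Big\|\sum_a\epsilon_af_a\Big\|^2\Big)^{1/2}\le C\,C_q\log(2\dim Y)\Big(\sum_a\|f_a\|^{q'}\Big)^{1/q'}. \tag{19}$$

Suppose that $\ell_2(\ell_1)\widehat\otimes_\pi\ell_2(\ell_1)$ has cotype $q$ with constant $C_q$. The space $E$ is the range of a norm-one projection in $\ell_2(\ell_1)$, so $Y=E\otimes_\pi E$ embeds isometrically in this tensor product. The dual of $Y$ is the space of bilinear forms on $E\times E$, and $\dim Y=e^{2\kappa}$.

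Applying (19) to the forms of Lemma V.1 gives $d^{1/q}\le C\,C_q(1+\kappa)$. For large $d$ this contradicts Lemma IV.1, where $\kappa=d^{o(1)}$. ■
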